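\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{{\bf 1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proof}{\noindent{\sc Proof}~: }{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\noindent\underline{Step #1~:} }

\begin{document}

\begin{center}
{\Large Model-free multiple stopping of $\ell^q$ baskets}\\
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Each coordinate of a martingale $X$ is stopped at its own time, and the reward depends on $R=\|(X^1_{\tau_1},\dots,X^d_{\tau_d})\|_q$, where $1<q<\infty$. Only the law of $Z=\|X_T\|_q$ is given; the model and the number $d$ of assets are free. We describe, up to weak closure, all the joint laws of $(R,Z)$, and we compute in closed form the supremum of every distorted expectation of $R^q$. In particular, if $Q$ is the decreasing quantile function of $Z$ and $q'=q/(q-1)$, the supremum of the levels that $R$ can reach with probability $\alpha$ is
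$$\Big[\Big(\frac1\alpha\int_0^\alpha Q(u)\,du\Big)^q+(q')^{1-q}\int_\alpha^1Q(u)^q\,\frac{du}u\Big]^{1/q}.$$
If each asset is taken at the maximum of its modulus, this level is multiplied by exactly $q'$, which gives a vector-valued Blackwell--Dubins theorem. For continuous positive payoffs of growth at most $R^q$, and $Z\in L^q$, the upper price is the least cost of hedging with a European claim and one trade per asset. Digital and call options are treated as examples.
\end{abstract}

\vspace{5mm}
\noindent{\bf Key words~:} Optimal multiple stopping; American options with several exercise times; model-free bounds; superhedging; Blackwell--Dubins theorem.

\vspace{3mm}
\noindent{\bf AMS subject classifications~:} 60G40, 60G44, 91G20.

\section*{Introduction}

This work asks how much it can be worth to stop each of several assets at its own time. Kobylanski, Quenez and Rouy-Mironescu \cite{KQR1,KQR2} reduced optimal stopping with several unordered times to nested problems with one time. Their example is an exchange option whose two assets are exercised separately. Their method needs the full joint dynamics of the assets, and it branches over the orders of exercise. We solve the model-free problem for $\ell^q$ baskets with any number of assets. The only datum is the law of the basket at maturity, which is what European options on the basket reveal.

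Fix $1<q<\infty$ and $q'=q/(q-1)$. For a martingale $X=(X^1,\dots,X^d)$ on $[0,T]$ and stopping times $\tau_1,\dots,\tau_d$ in no prescribed order, put
\begin{equation}\label{AZ}
A=R^q=\sum_{i=1}^d|X^i_{\tau_i}|^q,\qquad Z=\|X_T\|_q .
\end{equation}
Let $\mu$ be the law of $Z$ and $Q$ its nonincreasing quantile function.

When all the assets are stopped together, the answer is classical. If $P(R\ge K)\ge\alpha$, then
\begin{equation}\label{BD}
K\le\frac1\alpha\int_0^\alpha Q(u)\,du .
\end{equation}
This is the bound of Blackwell and Dubins \cite{BD}. It also holds for the maximum of a real martingale, and it is sharp \cite{DG}. Kertz and R\"osler \cite{KR} found the possible laws of that maximum, Rogers \cite{Ro} found its joint laws with the terminal value, and Hobson \cite{Ho} obtained the model-free price and hedge of the lookback option.

We prove the counterparts of these results for separate stopping times. The closure of the set of laws of $(A,Z)$ is described by one family of inequalities on the half-line, in which neither $d$ nor the order of exercise appears (Theorem \ref{Tjoint}). For every Borel function $\zeta\ge0$ with $\zeta(0)=0$, the supremum of $\int_0^\infty\zeta(P(A>t))\,dt$ is read off the concave envelope of an explicit plane curve (Theorem \ref{Tvalue}). These suprema characterize the limits of laws of $A$ (Theorem \ref{Tmarg}). For instance, (\ref{BD}) is replaced by
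\begin{equation}\label{D}
K^q\le D(\alpha):=\Big(\frac1\alpha\int_0^\alpha Q(u)\,du\Big)^q+(q')^{1-q}\int_\alpha^1Q(u)^q\,\frac{du}u ,
\end{equation}
which is sharp for every $\mu$ and every $\alpha$. The second term is thus exactly what separate exercise adds to the bound. If each $|X^i_{\tau_i}|$ is replaced by $\sup_t|X^i_t|$, the sharp bound is $K^q\le(q')^qD(\alpha)$ (Theorem \ref{Tfore}). Under moment and growth conditions, one trade per asset and a European claim on $Z$ are enough to superhedge a continuous payoff at a cost arbitrarily close to its upper price (Theorem \ref{Tdual}).

Sharpness always refers to a free number of assets, with no constraint on their initial values or individual laws. For a fixed $d$, our formulas are upper bounds. For the maxima we solve a class of problems that includes digitals and calls, but we do not describe all the joint laws.

Bounds for the $L^p$ norms of $R$ and of the vector of maxima go back to Stein \cite{St} and to Fefferman and Stein \cite{FS}. Distributional forms of Stein's inequality, with unspecified constants, are in \cite{JSWZ}. The exact descriptions of laws that we know concern the two endpoints. The case $q=\infty$ corresponds to the maximum, recalled above. The case $q=1$ corresponds to an increasing process and its compensator. There our condition becomes the Garsia--Neveu inequality \cite{Ga}, the joint laws were found by Gushchin \cite{Gu}, and sharp inequalities are in \cite{Wa,Os}. Our hedges follow the pathwise idea of \cite{Ho,ABPST}. We let the filtration vary with the model, as Hobson and Neuberger \cite{HN} do for American options. The concave envelope is a form of Halperin's level function \cite{Ha}.

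Section 1 recalls the case of a common stopping time. Section 2 solves the problem with separate stopping times. Section 3 deals with a holder who has perfect foresight. Section 4 prices digital and call options.

\medskip
Throughout, $T>0$ is fixed, filtrations satisfy the usual conditions, and $T_0$ is the set of stopping times with values in $[0,T]$. The law $\mu$ is carried by $[0,\infty)$ and has mean $m\in(0,\infty)$. The letter $U$ denotes a uniform variable on $(0,1)$, so that $Q(U)$ has law $\mu$. We put $M(u)=\int_0^uQ$. This function is concave and nondecreasing, and $E[Z\one_B]\le M(P(B))$ for every event $B$ when $Z$ has law $\mu$.

\section{The problem with one stopping time}

\begin{Definition}
A {\em model} consists of a filtered probability space, an integer $d\ge1$ and an $\R^d$-valued RCLL martingale $(X_t,\,0\le t\le T)$. It is {\em calibrated} if $Z=\|X_T\|_q$ has law $\mu$. We write $\sup_\mu$ for a supremum over all calibrated models and all $\tau_1,\dots,\tau_d\in T_0$.
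\end{Definition}

For a Borel function $\Phi\ge0$, the reward $\psi(\tau_1,\dots,\tau_d)=\Phi(A)$ is admissible in the sense of \cite{KQR2}. The number $\sup_\mu E[\Phi(A)]$ is the supremum of its value over calibrated models, and we call it the {\em upper price}.

We recall the classical result \cite{BD,DG}.

\begin{Proposition}
Let $\alpha\in(0,1]$. In a calibrated model, if $\tau_1=\dots=\tau_d$ and $P(R\ge K)\ge\alpha$, then $K\le M(\alpha)/\alpha$. Equality can occur.
\end{Proposition}
\begin{Proof}
Put $B=\{R\ge K\}$. Since $\|X\|_q$ is a submartingale, $KP(B)\le E[Z\one_B]\le M(P(B))$. Moreover $M(u)/u$ is nonincreasing. For equality, take one asset with $X_T=Q(U)$, and stop it at a date when only the event $\{U\le\alpha\}$ has been revealed.
\end{Proof}

\begin{Remark}
In the example of \cite{KQR1}, with zero interest rate, $X^1$ and $X^2$ are driven by independent Brownian motions $W^1$ and $W^2$, and the reward is $(X^1_{\tau_1}-X^2_{\tau_2})^+$. There $\tau_1=\tau_2=T$ is optimal. Indeed, on $\{\tau_1\le\tau_2\}$, Jensen's inequality given $\F_{\tau_2}$ allows us to replace $\tau_2$ by $T$. Jensen's inequality given $\F_{\tau_1}\vee\sigma(W^2)$ then allows us to replace $\tau_1$ by $T$. The other case is symmetric. So the dependence between the assets matters for the value of separate exercise, and this is why we let the model vary.
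\end{Remark}

\section{The problem with separate stopping times}

A {\em weight} is a bounded Borel function $w:[0,\infty)\to[0,\infty)$. For a weight $w$ we put
$$W(a)=\int_0^aw(t)\,dt,\qquad g(a)=\Big(\int_0^aw(t)^{q'}dt\Big)^{1/q'} .$$

\begin{Definition}
A pair $(A,Z)$ of finite nonnegative random variables, or its law, satisfies {\em condition (H)} if
\begin{equation}\label{H}
E[W(A)]\le E[Z\,g(A)]
\end{equation}
for every weight with compact support.
\end{Definition}
By monotone convergence, (\ref{H}) then holds for every weight.

\subsection{Reduction to an inequality on the half-line}

\begin{Theorem}\label{Tred}{\em (Reduction)}
Consider a model, stopping times $\tau_1,\dots,\tau_d\in T_0$ and a weight $w$. Define $(A,Z)$ by (\ref{AZ}). There are $\F_{\tau_i}$-measurable random variables $\lambda_i$ such that
\begin{equation}\label{path}
W(A)-Z\,g(A)\le\sum_{i=1}^d\lambda_i\,(X^i_{\tau_i}-X^i_T).
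\end{equation}
Moreover, $(A,Z)$ satisfies (H).
\end{Theorem}
\begin{Proof}
Write $j\prec i$ if $\tau_j<\tau_i$, or if $\tau_j=\tau_i$ and $j<i$. Put
$$x_i=X^i_{\tau_i},\qquad a_i=\sum_{j\prec i}|x_j|^q,\qquad I_i=(a_i,\;a_i+|x_i|^q].$$
The variables $x_i$ and $a_i$ are $\F_{\tau_i}$-measurable, and the intervals $I_i$ form a partition of $(0,A]$. Define
\begin{equation}\label{lambda}
\lambda_i=\frac1{x_i}\int_{I_i}w(t)\,dt\quad\mbox{if }x_i\ne0,\qquad\lambda_i=0\quad\mbox{otherwise}.
\end{equation}
Then $\sum_i\lambda_ix_i=W(A)$. Since $I_i$ has length $|x_i|^q$, H\"older's inequality gives $|\lambda_i|^{q'}\le\int_{I_i}w^{q'}$. Hence $\|\lambda\|_{q'}\le g(A)$ and $\sum_i\lambda_iX^i_T\le Zg(A)$, which proves (\ref{path}).

If $w$ has compact support, the $\lambda_i$ are bounded. By optional sampling, the right side of (\ref{path}) then has mean zero.
\end{Proof}

\subsection{Existence of models with a given joint law}

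Our models come from the following lemma. Nested events are revealed one after the other, and one asset is stopped at each step.

\begin{Lemma}\label{Lmodel}
On some probability space, let $Z$ have law $\mu$ and let $B_1,\dots,B_n$ be nested events of positive probability. Let $C$ be the set of vectors $(E[Y_1],\dots,E[Y_n])$, where
\begin{equation}\label{Y}
Y_j\ge0,\qquad Y_j=0\mbox{ outside }B_j,\qquad\sum_jY_j^q\le Z^q.
\end{equation}
1) The set $C$ is compact and convex, and it is stable under decreasing coordinates within $\R^n_+$. A vector $c\in\R_+^n$ belongs to $C$ if and only if
$$\lambda\cdot c\le E\Big[Z\Big(\sum_j\lambda_j^{q'}\one_{B_j}\Big)^{1/q'}\Big]\qquad\mbox{for all }\lambda\in\R^n_+.$$
2) For each $c\in C$, there is a calibrated model with $n+1$ assets and deterministic exercise dates, in the filtration of one Brownian motion, for which the pair (\ref{AZ}) has the law of
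$$\Big(\sum_j\Big(\frac{c_j}{P(B_j)}\Big)^q\one_{B_j}\,,\;Z\Big).$$
\end{Lemma}
\begin{Proof}
1) The vectors $Y$ satisfying (\ref{Y}) form a closed convex subset of $L^1$. It is dominated by $Z$, hence weakly compact. Each $Y_j$ may be multiplied by a constant in $[0,1]$. This gives the first assertion. By the equality case of H\"older's inequality, the expectation in the criterion equals $\max_{c\in C}\lambda\cdot c$. The criterion follows by separation in $\R^n$.

2) Number the events so that $B_0=\Omega\supset B_1\supset\dots\supset B_n$. Let $Y$ satisfy (\ref{Y}) and have mean $c$. Put $t_j=jT/(n+1)$.

We build a copy of $(B_1,\dots,B_n,Y,Z)$ from a Brownian motion. On $B_{j-1}$, the increment over $[t_{j-1},t_j]$ decides whether $B_j$ occurs, with probability $P(B_j)/P(B_{j-1})$. The increment over $[t_n,T]$ is used to draw $(Y,Z)$ from its conditional law given $\sigma(B_1,\dots,B_n)$, together with an independent fair sign $\varepsilon$.

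Let $X^j$, $1\le j\le n$, be the martingale with terminal value $Y_j$. Let $X^{n+1}$ be the martingale with terminal value $\varepsilon(Z^q-\sum_jY_j^q)^{1/q}$. Then
$$\|X_T\|_q=Z,\qquad X^j_{t_j}=E[Y_j\,|\,B_j]\,\one_{B_j},\qquad X_0^{n+1}=0.$$
It remains to take $\tau_j=t_j$ for $j\le n$, and $\tau_{n+1}=0$.
\end{Proof}

\begin{Theorem}\label{Tjoint}{\em (Joint laws)}
Let $\pi$ be a law on $[0,\infty)^2$ with second marginal $\mu$. Then $\pi$ is a weak limit of laws of pairs (\ref{AZ}) in calibrated models if and only if it satisfies (H).
\end{Theorem}
\begin{Proof}
\step1 For a weight with compact support, $W$ and $g$ are bounded and continuous. Since the law of $Z$ is fixed and integrable, (\ref{H}) passes to weak limits. So necessity follows from Theorem \ref{Tred}.

\step2 Conversely, let $(A,Z)$ have law $\pi$ and satisfy (H). If $A=0$ a.s., use Lemma \ref{Lmodel} with $c=0$. Otherwise, fix $L>0$ with $P(A\ge L)>0$, and an integer $n$. Put $h=L/n$ and, for $1\le j\le n$,
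$$B_j=\{A>(j-1)h\},\qquad p_j=P(B_j),\qquad\bar p_j=\frac1h\int_{(j-1)h}^{jh}P(A>t)\,dt.$$
With $p_{n+1}=P(A\ge L)$, we have $p_{j+1}\le\bar p_j\le p_j$.

Given $\lambda\in\R^n_+$, let $w=\lambda_jh^{-1/q'}$ on $((j-1)h,jh]$ for each $j$, and $w=0$ elsewhere. Then
$$E[W(A)]=\sum_j\lambda_jh^{1/q}\bar p_j,\qquad g(A)^{q'}\le\sum_j\lambda_j^{q'}\one_{B_j}.$$
By (H) and Lemma \ref{Lmodel}, the vector $(h^{1/q}\bar p_j)_j$ belongs to $C$. Hence a calibrated model realizes the law of $(A',Z)$, where
$$A'=h\sum_j(\bar p_j/p_j)^q\one_{B_j}.$$
The sum $h\sum_j\one_{B_j}$ lies between $A\wedge L$ and $A\wedge L+h$. Also $0\le1-(\bar p_j/p_j)^q\le q\log(p_j/p_{j+1})$. Therefore
\begin{equation}\label{rate}
|A'-A\wedge L|\le\frac Ln\Big(1+q\log\frac1{P(A\ge L)}\Big).
\end{equation}
We conclude by letting $n\to\infty$, and then letting $L$ increase to the essential supremum of $A$.
\end{Proof}

\begin{Remark}
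By (\ref{rate}), $d$ assets reproduce $A\wedge L$ with an error of order $1/d$. If the sign $\varepsilon$ is dropped in Lemma \ref{Lmodel}, all the assets are nonnegative and $A$ can only increase. So, for nondecreasing $\zeta$ or $\Phi$, the suprema below do not change if only nonnegative continuous martingales are allowed.
\end{Remark}

\subsection{Computation of the value}

A {\em distortion} is a Borel function $\zeta:[0,1]\to[0,\infty)$ with $\zeta(0)=0$. It need not be monotone. The distorted expectation of a nonnegative random variable $A$ is
$$J_\zeta(A)=\int_0^\infty\zeta\big(P(A>t)\big)\,dt.$$

\begin{Definition}
For $u$ such that $\zeta(u)>0$, put $\eta(u)=u^{q'}\zeta(u)^{1-q'}$. Let $F_\zeta:(0,\infty)\to[0,\infty]$ be the infimum of all nonnegative concave functions $F$ on $(0,\infty)$ such that
$$F(\eta(u))\ge M(u)\qquad\mbox{whenever }\zeta(u)>0.$$
Put
$$N(\zeta)=\int_0^\infty F_\zeta'(x)^q\,dx\quad\mbox{if }F_\zeta(0+)=0,\qquad N(\zeta)=\infty\quad\mbox{otherwise}.$$
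\end{Definition}

The upper bound is obtained by applying (\ref{H}) to a weight built from the tail of $A$ itself.

\begin{Lemma}\label{Lupper}
Let $A\ge0$ be finite, let $Z$ have law $\mu$, and put $p(t)=P(A>t)$. Suppose that (\ref{H}) holds for the weights
\begin{equation}\label{wn}
w_n=\min\big(\zeta(p)/p,\;n\big)\,\one_{[0,n]},\qquad n\ge1,
\end{equation}
where $0/0=0$. Then $J_\zeta(A)\le N(\zeta)$.
\end{Lemma}
\begin{Proof}
We may assume that $N(\zeta)<\infty$. Fix $w=w_n$. Put $F=F_\zeta$, $G=g^{q'}$ and
$$I=\int_0^\infty w(t)p(t)\,dt=E[W(A)]<\infty.$$
The measures $dg$ and $dG$ are carried by $\{w>0\}$, where $\eta(p)$ is defined. For $x>0$, let $H_x=\{t:\,w(t)>0,\ \eta(p(t))>x\}$. By (\ref{H}) and Fubini's theorem,
$$I\le\int E[Z\one_{\{A>t\}}]\,dg(t)\le\int M(p)\,dg\le\int F(\eta(p))\,dg=\int_0^\infty F'(x)\Big(\int_{H_x}dg\Big)dx .$$

Put $G_x(t)=\int_0^t\one_{H_x}dG$ and $\gamma(x)=G_x(\infty)$. Since $G_x\le G$,
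$$\int_{H_x}dg=\frac1{q'}\int G^{-1/q}\,dG_x\le\frac1{q'}\int G_x^{-1/q}\,dG_x=\gamma(x)^{1/q'}.$$
Since $w\le\zeta(p)/p$, we have $\eta(p)w^{q'}\le wp$ on $\{w>0\}$. Hence
$$\int_0^\infty\gamma(x)\,dx=\int\eta(p)\,dG\le I.$$
H\"older's inequality now gives $I\le N(\zeta)^{1/q}I^{1/q'}$, that is, $I\le N(\zeta)$. Finally, $I$ increases to $J_\zeta(A)$ as $n\to\infty$.
\end{Proof}

\begin{Theorem}\label{Tvalue}{\em (Value)}
For every distortion $\zeta$, we have $\ \sup_\mu J_\zeta(A)=N(\zeta)$.
\end{Theorem}
\begin{Proof}
Let $v$ be the supremum. Theorem \ref{Tred} and Lemma \ref{Lupper} give $v\le N(\zeta)$. For the converse we may assume that $\zeta\not\equiv0$ and $v<\infty$.

\step1 Suppose that $\{\zeta>0\}$ is finite. The graph of $F_\zeta$ is then a polygonal line from the origin, with vertices $(\eta(u_j),M(u_j))$, $1\le j\le n$, and slopes $s_1>\dots>s_n>s_{n+1}=0$. Since $M(u_j)$ increases strictly with $j$, so does $u_j$.

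Put $u_0=\eta_0=0$, $\eta_j=\eta(u_j)$ and $\delta_j=s_j^q-s_{j+1}^q$. Take $Z=Q(U)$, $B_j=\{U\le u_j\}$ and
$$Y_j=\delta_j^{1/q}\,Q(U)\sum_{l\le j}\frac1{s_l}\,\one_{\{u_{l-1}<U\le u_l\}}.$$
Then (\ref{Y}) holds, because $\sum_{j\ge l}\delta_j=s_l^q$. As $M(u_l)-M(u_{l-1})=s_l(\eta_l-\eta_{l-1})$, we have $E[Y_j]=\delta_j^{1/q}\eta_j$. Lemma \ref{Lmodel} gives a model in which $A$ has the law of
$$\sum_j\kappa_j\one_{B_j},\qquad\kappa_j=\delta_j(\eta_j/u_j)^q.$$
The tail of $A$ takes the value $u_j$ on an interval of length $\kappa_j$, and vanishes beyond these intervals. Since $\zeta(u_j)\eta_j^{q-1}=u_j^q$,
$$J_\zeta(A)=\sum_j\zeta(u_j)\kappa_j=\sum_j\delta_j\eta_j=\sum_js_j^q(\eta_j-\eta_{j-1})=N(\zeta).$$

\step2 In general, choose increasing finite sets $V_k\subset\{\zeta>0\}$ such that the points $(\eta(u),M(u))$, $u\in\bigcup_kV_k$, are dense among all such points. Put $\zeta_k=\zeta\one_{V_k}$ and $F_k=F_{\zeta_k}$. As $\zeta_k\le\zeta$, Step 1 gives $\int(F'_k)^q\le v$. Hence $F_k(x)\le v^{1/q}x^{1/q'}$.

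The increasing limit of the $F_k$ is therefore finite, concave and continuous on $(0,\infty)$. By density it equals $F_\zeta$, and so $F_\zeta(0+)=0$. By concavity, $F_k'\to F_\zeta'$ almost everywhere. Fatou's lemma gives $N(\zeta)\le v$.
\end{Proof}

The next result shows that these bounds are the only constraints on the law of $A$.

\begin{Theorem}\label{Tmarg}{\em (Marginal laws)}
The law of a finite random variable $\xi\ge0$ is a weak limit of laws of $A$ in calibrated models if and only if $J_\zeta(\xi)\le N(\zeta)$ for every distortion $\zeta$.
\end{Theorem}
\begin{Proof}
If the laws of $A$ converge, those of $(A,Z)$ are tight. Theorem \ref{Tjoint} and Lemma \ref{Lupper} apply to any limit point, which proves necessity.

For the converse, fix $n$ and put $u_j=j/n$, $Z=Q(U)$ and $B_j=\{U\le u_j\}$. With $C$ as in Lemma \ref{Lmodel}, let
$$\mathcal K=\big\{\big((c_j/u_j)^q\big)_{j\le n}:\ c\in C\big\}.$$
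This set is compact and stable under decreasing coordinates. It is also convex. Indeed, if $Y$ and $Y'$ satisfy (\ref{Y}), so does $Y''_j=(\frac12Y_j^q+\frac12(Y_j')^q)^{1/q}$, and Jensen's inequality gives $E[Y''_j]^q\ge\frac12E[Y_j]^q+\frac12E[Y'_j]^q$.

Put $p(t)=P(\xi>t)$ and
$$\kappa_j=\int_0^\infty(p(t)/u_j)^q\,\one_{\{u_{j-1}<p(t)\le u_j\}}\,dt.$$
Let $\zeta$ be a distortion that vanishes outside $\{u_1,\dots,u_n\}$. Define $\tilde\zeta(u)=\zeta(u_j)(u/u_j)^q$ on $(u_{j-1},u_j]$. When $\zeta(u_j)>0$, the function $\eta$ associated with $\tilde\zeta$ is constant on this interval. Since $M$ is nondecreasing, $F_{\tilde\zeta}=F_\zeta$. By the hypothesis and Step 1 above,
$$\sum_j\zeta(u_j)\kappa_j=J_{\tilde\zeta}(\xi)\le N(\zeta)\le\max_{\kappa'\in\mathcal K}\sum_j\zeta(u_j)\kappa'_j .$$
So $\kappa$ is finite and, by separation, belongs to $\mathcal K$. Thus a calibrated model realizes the law of $\sum_j\kappa_j\one_{\{U\le u_j\}}$.

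As $n\to\infty$, this variable tends to $\int_0^\infty\one_{\{p(t)\ge U\}}dt$ by dominated convergence, since only the $t$ with $p(t)>U/2$ contribute once $n>2/U$. The limit has the law of $\xi$.
\end{Proof}

\subsection{Superhedging}

For a payoff $\Phi(A)$ and a weight $w$, put
$$\Gamma_w(z)=\sup_{a\ge0}\;\{\Phi(a)-W(a)+z\,g(a)\}.$$
By (\ref{path}), in every model and for all exercise times,
\begin{equation}\label{hedge}
\Phi(A)\le\Gamma_w(Z)+\sum_i\lambda_i\,(X^i_{\tau_i}-X^i_T).
\end{equation}
The seller buys the European claim $\Gamma_w(Z)$. When asset $i$ is exercised, he sells the quantity $\lambda_i$ of it given by (\ref{lambda}).

\begin{Theorem}\label{Tdual}
Suppose that $\int z^q\,d\mu<\infty$. Let $\Phi$ be continuous, with $0\le\Phi(a)\le c(1+a)$ for some constant $c$. Then
$$\sup\nolimits_\mu E[\Phi(A)]=\inf_w\int\Gamma_w\,d\mu,$$
where the infimum is over all weights.
\end{Theorem}
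\begin{Proof}
\step1 In a calibrated model, $E[A]\le E[Z^q]<\infty$ by Jensen's inequality. So both sides of (\ref{H}) are finite for every weight, and $E[\Phi(A)]\le\int\Gamma_w\,d\mu$.

\step2 Let $\Pi$ be the convex set of laws $\pi(da,dz)$ on $[0,\infty)^2$ with second marginal $\mu$ and $\int a\,d\pi<\infty$. Let $\mathcal W$ be the convex set of weights that are at least $c+1$ outside a compact set. Put
$$\ell_w(a,z)=\Phi(a)-W(a)+zg(a),\qquad\mathcal L(\pi,w)=\int\ell_w\,d\pi.$$
The function $\mathcal L$ is finite, affine in $\pi$ and convex in $w$.

For $w\in\mathcal W$, the function $\ell_w$ is continuous, and Young's inequality gives $\ell_w(a,z)\le C_w(1+z^q)-a/2$. Hence the sets $\{\pi\in\Pi:\mathcal L(\pi,w)\ge\beta\}$ are weakly compact. The smallest maximizer of $\ell_w(\cdot,z)$ is nondecreasing in $z$, and it is at most $2C_w(1+z^q)$. Therefore $\sup_{\pi\in\Pi}\mathcal L(\pi,w)=\int\Gamma_w\,d\mu$.

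Fix $\beta<\inf_w\int\Gamma_w\,d\mu$. Suppose that the compact sets attached to some $w_1,\dots,w_k\in\mathcal W$ have no common point. Separation in $\R^k$ gives convex coefficients $\theta_j$ such that $\sum_j\theta_j\mathcal L(\cdot,w_j)\le\beta$ on $\Pi$. Then $\bar w=\sum_j\theta_jw_j$ satisfies $\int\Gamma_{\bar w}\,d\mu\le\beta$, a contradiction. By compactness, some $\pi\in\Pi$ satisfies $\mathcal L(\pi,w)\ge\beta$ for all $w\in\mathcal W$.

\step3 For a weight $w$ with compact support, Minkowski's inequality gives
$$\beta\le\mathcal L(\pi,c+1+nw)\le\mathcal L(\pi,c+1)+n\int\big(zg(a)-W(a)\big)\,d\pi .$$
Letting $n\to\infty$, we see that $\pi$ satisfies (H). Next, $\mathcal L(\pi,(c+1)\one_{(n,\infty)})$ tends to $\int\Phi(a)\,d\pi$ by dominated convergence, so this integral is at least $\beta$. As $\Phi$ is continuous and nonnegative, Theorem \ref{Tjoint} yields $\sup_\mu E[\Phi(A)]\ge\beta$.
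\end{Proof}

\section{The problem with perfect foresight}

A holder who knows the future can obtain
$$A^*=(R^*)^q=\sum_{i=1}^d\ \sup_{t\le T}|X^i_t|^q .$$

\begin{Lemma}\label{Lfore}
Let $w$ be a weight that is nondecreasing on $[0,L)$ and zero on $(L,\infty)$, for some $L<\infty$. In every model, $E[W(A^*)]\le q'E[Z\,g(A^*)]$.
\end{Lemma}
\begin{Proof}
By right continuity and monotone convergence, it suffices to treat maxima over dates $t_1<\dots<t_n$. Put $m_{i,0}=0$, $m_{i,k}=\max_{l\le k}|X^i_{t_l}|$ and $A_k=\sum_im_{i,k}^q$.

Define $b_i$ on $[0,A_n]$ by $b_i(A_k)=m_{i,k}^q$ and linear interpolation. Each $b_i$ is nondecreasing, and $\sum_ib_i(a)=a$. Put
$$\lambda_{i,k}=\int_{A_{k-1}}^{A_k}w\,b_i^{-1/q}\,db_i,\qquad\lambda_i=\sum_k\lambda_{i,k}.$$
The variable $\lambda_{i,k}$ is nonnegative and $\F_{t_k}$-measurable. If $b_i$ is not constant on $[A_{k-1},A_k]$, then $b_i^{1/q}\le m_{i,k}=|X^i_{t_k}|$ there. Hence $W(A_n)\le\sum_{i,k}\lambda_{i,k}|X^i_{t_k}|$. As each $|X^i|$ is a submartingale,
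$$E[W(A_n)]\le E\Big[\sum_i\lambda_i|X^i_T|\Big]\le E\big[Z\,\|\lambda\|_{q'}\big].$$

Let $\beta_i=b_i(A_n\wedge L)$. If $\beta_i=0$, then $\lambda_i=0$. Otherwise, note that on $(0,A_n\wedge L)$ the function $w$ is nondecreasing and $b_i^{-1/q}$ is nonincreasing. On this interval, Chebyshev's integral inequality and then H\"older's inequality give
$$\lambda_i\le\frac1{\beta_i}\int b_i^{-1/q}db_i\int w\,db_i=q'\beta_i^{-1/q}\int w\,db_i\le q'\Big(\int w^{q'}db_i\Big)^{1/q'}.$$
Summing the $q'$-th powers over $i$, we get $\|\lambda\|_{q'}\le q'g(A_n)$.
\end{Proof}

\begin{Theorem}\label{Tfore}
Let $\zeta$ be a nondecreasing distortion such that $\zeta(u)/u$ is nonincreasing on $\{\zeta>0\}$. Then
$$\sup\nolimits_\mu J_\zeta(A^*)=(q')^q\,N(\zeta).$$
\end{Theorem}
\begin{Proof}
\step1 The weights (\ref{wn}) built from the tail of $A^*$ have the form required in Lemma \ref{Lfore}. So Lemma \ref{Lupper} applies to the pair $(A^*,q'Z)$. Replacing $Z$ by $q'Z$ multiplies $N(\zeta)$ by $(q')^q$, which gives the upper bound.

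\step2 Fix $0<\rho<q'$. The constant $(q')^q$ in Hardy's discrete inequality is the best possible \cite[Theorem 326]{HLP}. So there are $h_1,\dots,h_r\ge0$ with
$$\sum_kh_k^q=1,\qquad\sum_k\bar h_k^{\,q}\ge\rho^q,\qquad\mbox{where }\ \bar h_k=\frac{h_1+\dots+h_k}k.$$
Let $\sigma$ be a uniform random permutation of $\{1,\dots,r\}$. Reveal $\sigma^{-1}(r),\sigma^{-1}(r-1),\dots$ one at a time. When $k$ labels remain unrevealed, the conditional mean of $h_{\sigma(l)}$ is $\bar h_k$ for each remaining label $l$. Thus the martingale with terminal value $h_{\sigma(l)}$ visits $\bar h_{\sigma(l)}$.

Now take a model from Lemma \ref{Lmodel}, with its variable $A$. For each $j\le n$, insert a time interval just after $B_j$ is decided. During this interval, reveal an independent copy $\sigma_j$ of $\sigma$ as above, and nothing else. Replace asset $j$ by $r$ assets with terminal values $Y_jh_{\sigma_j(l)}$, $1\le l\le r$. (Qiu \cite{Qi} uses similar products and symmetrizations.)

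This does not change $Z$. During the $j$-th inserted interval, asset $(j,l)$ visits the value $\bar h_{\sigma_j(l)}E[Y_j\,|\,B_j]\one_{B_j}$. Hence $A^*\ge\rho^qA$. As $\zeta$ is nondecreasing, $J_\zeta(A^*)\ge\rho^qJ_\zeta(A)$. By the proof of Theorem \ref{Tvalue}, the supremum of $J_\zeta(A)$ over the models of Lemma \ref{Lmodel} is $N(\zeta)$. It remains to let $\rho\uparrow q'$.
\end{Proof}

\section{Example: digital and call options}

\noindent{\em The digital option.} Take $\zeta=\one_{[\alpha,1]}$ with $\alpha\in(0,1]$. Then $J_\zeta(A)$ is the largest $L$ such that $P(A\ge L)\ge\alpha$. Here $\eta(u)=u^{q'}$. The function $F_\zeta$ is linear on $(0,\alpha^{q'}]$, equal to $M(x^{1/q'})$ on $[\alpha^{q'},1]$, and constant afterwards. With $D$ as in (\ref{D}), we get
$$N(\zeta)=\Big(\frac{M(\alpha)}\alpha\Big)^q+\int_\alpha^1Q(u)^q\,(q'u^{q'-1})^{1-q}\,du=D(\alpha).$$
Theorems \ref{Tvalue} and \ref{Tfore} thus give the two sharp quantile bounds announced in the introduction.

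The function $D$ is continuous and strictly decreasing on $(0,1]$, from $\infty$ to $m^q$. Hence, for $K>m$,
\begin{equation}\label{digital}
\sup\nolimits_\mu P(R\ge K)=\sup\nolimits_\mu P(R^*\ge q'K)=D^{-1}(K^q).
\end{equation}

\medskip
\noindent{\em The call option.} Take $\zeta(u)=u\wedge\alpha$. Then $J_\zeta(A)$ is the integral over $(0,\alpha)$ of the nonincreasing quantile function of $A$. So, for $L\ge0$, $E[(A-L)^+]$ is the supremum over $\alpha$ of $J_\zeta(A)-\alpha L$.

Here $\eta'(u)=1$ for $u<\alpha$, and $\eta'(u)=q'(u/\alpha)^{q'-1}$ for $u>\alpha$. The curve $(\eta,M)$ is therefore already concave, and $N(\zeta)=\int_0^1Q^q(\eta')^{1-q}du$. The upper price of the call is
$$\sup\nolimits_\mu E[(A-L)^+]=\sup_{0<\alpha\le1}\Big\{\int_0^\alpha Q(u)^q\,du+(q')^{1-q}\,\alpha\int_\alpha^1Q(u)^q\,\frac{du}u-\alpha L\Big\}.$$
For the call on $A^*$, both integrals are multiplied by $(q')^q$.

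\medskip
\noindent{\em A Euclidean basket of constant terminal size.} Take $q=2$ and $Z=1$, so that $D(\alpha)=1+\frac12\log(1/\alpha)$. Let $K>1$. With a common exercise time, the digital option on $\{R\ge K\}$ is worthless. With separate exercise times, its upper price is $e^{-2(K^2-1)}$ by (\ref{digital}).

An optimal hedge can be written down. Let $\hat a$ be the point of $[\frac14,K^2-\frac34]$ nearest to $a$, and take
$$w(a)=4\exp\big(2(\hat a-K^2+\tfrac34)\big)\,\one_{[0,K^2]}(a).$$
The function $g-W$ increases from $0$ to $e^{-2(K^2-1)}$ on $[0,\frac14]$. It is constant on $[\frac14,K^2-\frac34]$, where $g=w/2$. It decreases by $1$ on $[K^2-\frac34,K^2]$, and it is constant afterwards. For $\Phi=\one_{[K^2,\infty)}$ we obtain $\Gamma_w(1)=e^{-2(K^2-1)}$. So (\ref{hedge}) superhedges the option at exactly its upper price, whatever the number of assets and the order of exercise.

\end{document}
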